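\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\U{{\mathbb U}}
\def\E{{\mathbb E}}
\def\Y{{\mathcal Y}}
\def\T{{\mathrm T}}
\def\detd{{\det}_{\delta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Mah}{Mah}

\begin{document}
\title{Clocked Discrete-Valued Control with Nearly Exponential Accuracy for Every Normal Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a linear time-invariant plant can be steered to the origin in a fixed time, when the control takes values in a finite symmetric alphabet and may switch only at the $\nu$ ticks of a clock with period $h$. Rounding guarantees an error of order $h$. Assume that the plant is normal, that is, controllable with a nonsingular $A$-matrix, and that the initial state lies in a fixed compact subset of the interior of the reachable set. We prove that, for every sufficiently large $M\le\nu$, some clocked control with at most $M$ switchings has terminal error at most $h\exp(-M/\log^5M)$. Its sum-of-absolute-values (SOAV) cost exceeds the continuous-time optimum by at most $o(Mh)$. No genericity or Diophantine condition is imposed on the plant or the clock. In the worst case over initial states, the exponent is optimal up to powers of $\log\nu$, whereas a controllable plant with a singular $A$-matrix admits only polynomial accuracy. We also apply the result to noise-free model predictive control with long idle periods. The proof perturbs the SOAV optimal control at random, and uses the reverse Minkowski theorem and Dobrowolski's bound on the Mahler measure.
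\end{abstract}

\section{Introduction}
Power converters, on-off thrusters and actuators driven over digital networks produce inputs from a finite alphabet. Ikeda, Nagahara and Ono \cite{INO} showed that such inputs can be designed by convex optimization. If the plant $\dot x=Ax+Bu$ is \emph{normal}, meaning that $(A,B)$ is controllable and $A$ is nonsingular, and if the alphabet contains $0$, then their sum-of-absolute-values (SOAV) optimal control is discrete-valued. It reaches the origin exactly with a bounded number of switchings, which they interpret as a bound on the data rate. The switching instants, however, are real numbers, while a digital actuator switches only at the ticks of a clock. With $\nu$ ticks of period $h$ there are finitely many controls, and exact steering is lost. One then wants to know how much accuracy a given number of ticks and switchings can buy.

Mixed-integer programming \cite{BM} finds the best clocked control, but gives no estimate of its accuracy in advance. Sum-up rounding \cite{SBD} has error $O(h)$, and this first-order estimate also underlies recent work on mixed-integer predictive control \cite{MK}. Dynamic quantizers \cite{AS} are designed for the error along the whole trajectory rather than at one instant. Sigma-delta modulation is exponentially accurate on an infinite time axis \cite{Gun,DGK}, but on a finite horizon its analysis leaves boundary terms of order $h$. Results on the reachable sets of quantized systems \cite{BMP} and on digit expansions \cite{HS} allow an unlimited number of steps. On the other side, counting the controls excludes only errors below $e^{-C\nu}$. The difficulty in closing this gap is arithmetic. The endpoints are sums of powers of $e^{-Ah}$, whose eigenvalues may be roots of unity or may lie extremely close to other algebraic numbers.

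We close the gap, up to logarithms in the exponent, for \emph{every} normal plant and \emph{every} sufficiently fast clock. For initial states in a compact subset of the interior of the reachable set, and for all large $M\le\nu$, at most $M$ switchings suffice to obtain
\[
 \|x(T)\|\le h\exp\bigl(-M/\log^5M\bigr)
\]
at asymptotically optimal SOAV cost. Thus accuracy $\epsilon$ needs only $(\log(1/\epsilon))^{1+o(1)}$ ticks, where the rounding guarantee asks for order $1/\epsilon$. If $A$ is singular, the worst-case error is at least a power of $h$. Hence the nonsingularity of $A$, which is a sufficient condition for discreteness in \cite{INO}, turns out to be necessary and sufficient for a controllable plant to have nearly exponential accuracy.

The key step shows that the integer sequences close to a sampled switching function cannot form a dense lattice. We take a densest sublattice, as in the canonical filtration of Stuhler and Grayson \cite{Gra}, and prove that time invariance forces it to be the solution set of one linear recurrence. Dobrowolski's theorem \cite{Dob} and the nonsingularity of $A$ then exclude all such recurrences. The reverse Minkowski theorem \cite{RS} converts this into a Fourier estimate for a random control. Mahler measure bounds were applied to sums of geometric progressions by Konyagin \cite{Kon} and by Breuillard and Varj\'u \cite{BV}. For existence proofs through a local limit estimate, see \cite{KLP}.

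Section~\ref{sec:math} collects the known results that we use. Section~\ref{sec:problem} states the problem and gives lower bounds on the error. Section~\ref{sec:lattice} proves the lattice estimate, and Section~\ref{sec:accuracy} proves the main theorem. Section~\ref{sec:mpc} treats model predictive control (MPC). An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Mathematical preliminaries}
\label{sec:math}
We write $\|\cdot\|$ for the standard Euclidean norm and the induced matrix norm. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the plant, the horizon, the alphabet, the weights and the number $\rho$ of Section~\ref{sec:problem}. We write $a\asymp b$ for $cb\le a\le Cb$.

Given a Euclidean norm on $\R^\ell$, the \emph{determinant} of a subgroup $\Gamma\subset\Z^\ell$ is the volume spanned by a basis of $\Gamma$. It equals the product of the Gram--Schmidt lengths of the basis, and it is $1$ for $\Gamma=\{0\}$. For the standard norm we denote it by $\det\Gamma$. Recall that $\det\Gamma\ge1$, and that $\det(W\cap\Z^\ell)=\det(W^\perp\cap\Z^\ell)$ for every rational subspace $W$.

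\begin{theorem}[reverse Minkowski theorem \cite{RS}]
\label{th:RS}
Let $\|\cdot\|_*$ be a Euclidean norm on $\R^m$ for which every subgroup of $\Z^m$ has determinant at least $1$. Then
\[
 \sum_{a\in\Z^m,\,a\ne0}\exp\bigl(-100\pi(\log m+2)^2\|a\|_*^2\bigr)\le\frac12 .
\]
\end{theorem}

The \emph{Mahler measure} of $P(z)=\gamma\prod_i(z-z_i)$ is $\Mah(P)\triangleq|\gamma|\prod_i\max(1,|z_i|)$.

\begin{theorem}[Dobrowolski \cite{Dob}]
\label{th:Dob}
There is an absolute constant $c_0>0$ with the following property. If $m\ge16$ and a nonzero $P\in\Z[z]$ of degree at most $m$ satisfies
\[
 \log\Mah(P)<c_0(\log\log m/\log m)^3,
\]
then $P$ is $\pm z^j$ times a product, possibly empty, of cyclotomic polynomials.
\end{theorem}

We identify a polynomial of degree less than $\ell$ with its coefficient vector in $\R^\ell$. For a primitive $P\in\Z[z]$ and $1\le s\le\ell-\deg P$, put
\[
 W_{P,s}\triangleq\{a\in\R^\ell:\langle z^kP,a\rangle=0\ \text{ for }0\le k<s\}.
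\]
By Gauss's lemma, $P,zP,\dots,z^{s-1}P$ is a basis of $W_{P,s}^\perp\cap\Z^\ell$. Orthogonalizing it gives
\begin{equation}
 \det(W_{P,s}\cap\Z^\ell)=\prod_{k=0}^{s-1}\min_{G_k}\|PG_k\|\ge\Mah(P)^s,
 \label{eq:GS}
\end{equation}
where $G_k$ ranges over the monic real polynomials of degree $k$. The last step uses Landau's inequality $\|PG_k\|\ge\Mah(PG_k)\ge\Mah(P)$.

Finally, the $s\times s$ Toeplitz determinant with symbol $|z-1|^{2d}$ equals $\prod_{k<s}k!\,(k+2d)!/((k+d)!)^2$ \cite{BW}. This is the Gram determinant of the polynomials $z^k(z-1)^d$, $0\le k<s$, so its $k$-th factor is $\min_{G_k}\|(z-1)^dG_k\|^2$. Hence a monic real polynomial $f$ of degree $e_f\le m$ that is divisible by $(z-1)^d$ satisfies
\begin{equation}
 \|f\|^2\ge\prod_{i=1}^{d}\frac{e_f+i}{e_f-d+i}\ge\Bigl(1+\frac dm\Bigr)^d\ge \exp\frac{d^2}{2m}.
 \label{eq:FH}
\end{equation}

\section{Clocked Discrete-valued Control Problem}
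\label{sec:problem}
Fix a horizon $T>0$, a single-input plant
\[
 \dot x(t)=Ax(t)+Bu(t),\quad x(0)=\xi\in\R^n,
\]
and an alphabet $\U=\{\pm U_1,\dots,\pm U_N\}$ with $0\le U_1<\dots<U_N=1$. The binary case $N=1$ is allowed. The reachable set is
\[
 \mathcal R\triangleq\Bigl\{\int_0^Te^{-At}Bu(t)\,dt:\|u\|_\infty\le1\Bigr\}.
\]
It is compact, convex and symmetric, and it is a neighborhood of $0$ when $(A,B)$ is controllable. In that case every compact subset of its interior lies in $\rho\mathcal R$ for some $\rho\in(0,1)$. We fix such a $\rho$.

For positive weights $w_i$ with sum $1$, the SOAV cost is $J(u)\triangleq\int_0^TL(u(t))\,dt$, where
\[
 L(v)\triangleq\sum_{i=1}^Nw_i\bigl(|v-U_i|+|v+U_i|\bigr).
\]
Note that $0\le L\le2$ on $[-1,1]$. For $\xi\in\mathcal R$, let $V(\xi)$ be the minimum of $J(u)$ subject to $\|u\|_\infty\le1$ and $x(T)=0$. The minimum is attained and $V$ is convex \cite[Theorem~1, Lemma~3]{INO}. In particular, for a controllable plant, $V$ is Lipschitz on compact subsets of the interior of $\mathcal R$.

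We start from the following form of the discreteness and switching theorems of \cite{INO}.

\begin{lemma}
\label{lem:soav}
For a normal plant there is a constant $M_1$ such that every $\xi\in\mathcal R$ has an SOAV optimal control with values in $\U$ and at most $M_1$ switchings.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:soav}.
\end{IEEEproof}

\begin{definition}[clocked control]
Let $1\le M\le\nu$ be integers and $h\triangleq T/\nu$. The set $\mathcal U_{\nu,M}$ consists of the controls that have a constant value $u_k\in\U$ on each cell $[kh,(k+1)h)$, $0\le k<\nu$, and change their value at most $M$ times.
\end{definition}

\begin{problem}[clocked steering]
Determine the size of
\[
 \varepsilon(\nu,M)\triangleq\max_{\xi\in\rho\mathcal R}\ \min_{u\in\mathcal U_{\nu,M}}\|x(T)\|.
\]
\end{problem}

The choice $M=\nu$ puts no restriction on switching. We first record what cannot be achieved.

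\begin{theorem}[limits of accuracy]
\label{th:lower}
Let $(A,B)$ be controllable.
\begin{enumerate}
\item[(i)] We have $\varepsilon(\nu,M)\ge c\,|\mathcal U_{\nu,M}|^{-1/n}$ and $\log|\mathcal U_{\nu,M}|\le CM\log(2\nu/M)$.
\item[(ii)] If $A$ is singular, then $\varepsilon(\nu,M)\ge c\,\nu^{-N}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) The states that one control steers to $\|x(T)\|\le\epsilon$ form an ellipsoid of volume $C\epsilon^n$. For $\epsilon=\varepsilon(\nu,M)$ these ellipsoids cover $\rho\mathcal R$, which has positive volume. Choosing the switching instants and then the values gives $|\mathcal U_{\nu,M}|\le(e\nu/M)^M(2N)^{M+1}$.

(ii) Take a unit vector $\eta$ with $\eta^\T A=0$. Then
\[
 \eta^\T x(T)=\eta^\T\xi+h\,\eta^\T B\sum_ku_k .
\]
The sum has at most $(2\nu+1)^N$ possible values, while $\eta^\T\xi$ ranges over a fixed interval of positive length.
\end{IEEEproof}

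\section{Sampled switching functions}
\label{sec:lattice}
Throughout this section the plant is normal, $m$ is an integer larger than a constant depending on $A,B,T$, and $H$ is any step size with
\begin{equation}
 T/2\le mH\le T.
 \label{eq:H}
\end{equation}
Put $F\triangleq e^{-AH}$. The samples of the switching functions $\theta^\T e^{-At}B$ form the subspaces
\[
 \Y_\ell\triangleq\bigl\{(\theta^\T F^kB)_{0\le k<\ell}:\theta\in\R^n\bigr\}\subset\R^\ell .
\]
For $m/4\le\ell\le m$ we have
\begin{equation}
 \sum_{k<\ell}(\theta^\T F^kB)^2\asymp m\|\theta\|^2 .
 \label{eq:gram}
\end{equation}
Indeed, $H$ times the sum equals $\int_0^{\ell H}(\theta^\T e^{-At}B)^2dt+O(H\|\theta\|^2)$, where $T/8\le\ell H\le T$, and the controllability Gramian is positive definite.

For $0<\delta\le1$ define a Euclidean norm on $\R^\ell$ by
\begin{equation}
\begin{split}
 \|a\|_\delta^2&\triangleq\min_{y\in\Y_\ell}\bigl(\|a-y\|^2+\delta^2\|y\|^2\bigr)\\
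 &=\|a-\Pi a\|^2+\frac{\delta^2}{1+\delta^2}\|\Pi a\|^2,
\end{split}
\label{eq:norm}
\end{equation}
where $\Pi$ is the orthogonal projection onto $\Y_\ell$. Let $\detd$ denote determinants for this norm. The norm shrinks at most $n$ orthogonal directions, each by a factor of at least $\delta/2$. Therefore
\begin{equation}
 \detd\Gamma\ge(\delta/2)^n\det\Gamma .
 \label{eq:crude}
\end{equation}
Our aim is a lower bound that does not deteriorate when $\delta$ is almost exponentially small in $m$. We need two lemmas. The first is well known, and the second is where the nonsingularity of $A$ enters.

\begin{lemma}
\label{lem:ideal}
Let $\mathcal I\subset\Q[z]$ be a subspace of dimension $s\ge1$. Then $\dim(\mathcal I+z\mathcal I)\ge s+1$. If equality holds, then $\mathcal I$ has a basis $P,zP,\dots,z^{s-1}P$.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:ideal}.
\end{IEEEproof}

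\begin{lemma}
\label{lem:cyclo}
There is $c_1\in(0,1/e]$, depending only on $A,B,T$, with the following property. Let $P$ be $z^j$ times a product of cyclotomic polynomials, let $m/2\le\ell\le m$, and let $\deg P\le\ell-s\le m/\log^2m$. Then $\detd(W_{P,s}\cap\Z^\ell)\ge c_1$ for all $\delta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~\ref{app:cyclo}.
\end{IEEEproof}

\begin{theorem}[no dense sublattice]
\label{th:lattice}
Under the assumptions of this section, suppose that
\begin{equation}
 \Lambda\triangleq n\log\frac2\delta\le\frac{c_0}{4}\,m\Bigl(\frac{\log\log m}{\log m}\Bigr)^3 .
 \label{eq:delta}
\end{equation}
Then $\detd\Gamma\ge c_1^{\rank\Gamma}$ for every subgroup $\Gamma\subset\Z^m$.
\end{theorem}
\begin{IEEEproof}
For a subgroup $\Gamma\subset\Z^\ell$ put
\[
 \psi(\Gamma)\triangleq\log\detd\Gamma+\rank\Gamma\cdot\log(1/c_1).
\]
Only finitely many subgroups have determinant below a given bound, so $\psi$ has a minimum. Let $\Gamma_\ell$ be a minimizer of least rank, let $W_\ell$ be its real span, and let $r_\ell\triangleq\dim W_\ell$. Minimality gives $\Gamma_\ell=W_\ell\cap\Z^\ell$. Since $\psi(\{0\})=0$, we have $\psi(\Gamma_\ell)\le0$, with strict inequality if $r_\ell>0$. It suffices to prove $r_m=0$.

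By \eqref{eq:crude} and $c_1\le1/e$,
\begin{equation}
 r_\ell+\log\det\Gamma_\ell\le\Lambda\le m/\log^2m ,
 \label{eq:budget}
\end{equation}
and both terms on the left are nonnegative.

\emph{Step 1: shift invariance.} Let $D:\R^{\ell+1}\to\R^\ell$ delete either the first or the last entry. We claim that $DW_{\ell+1}\subset W_\ell$.

Since $D\Y_{\ell+1}\subset\Y_\ell$, the first line of \eqref{eq:norm} gives $\|Da\|_\delta\le\|a\|_\delta$. Put
\[
 \Gamma'\triangleq\{a\in\Gamma_{\ell+1}:Da\in W_\ell\}.
\]
The quotient $\Gamma_{\ell+1}/\Gamma'$ is torsion-free, so a basis of $\Gamma'$ extends to a basis of $\Gamma_{\ell+1}$ by some vectors $a_1,\dots,a_t$. The vectors $Da_i$ are independent modulo $W_\ell$ over $\Q$, and hence over $\R$, since $W_\ell$ is rational. Thus $\Gamma''\triangleq\Gamma_\ell+\sum_i\Z Da_i$ has rank $r_\ell+t$.

In the norms \eqref{eq:norm}, the distance of $Da_i$ from the span of $\Gamma_\ell,Da_1,\dots,Da_{i-1}$ is at most the distance of $a_i$ from the span of $\Gamma',a_1,\dots,a_{i-1}$. Multiplying over $i$ gives
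\[
 \detd\Gamma''/\detd\Gamma_\ell\le\detd\Gamma_{\ell+1}/\detd\Gamma' .
\]
The ranks differ by $t$ on both sides, so
\[
 0\le\psi(\Gamma'')-\psi(\Gamma_\ell)\le\psi(\Gamma_{\ell+1})-\psi(\Gamma').
\]
Hence $\Gamma'$ is also a minimizer. As $\Gamma_{\ell+1}$ has least rank, $t=0$, which proves the claim.

\emph{Step 2: a single recurrence.} Regard $\mathcal I_\ell\triangleq W_\ell^\perp\cap\Q^\ell$ as a space of polynomials. It has dimension $\ell-r_\ell$, and Step~1 says that
\[
 \mathcal I_\ell+z\mathcal I_\ell\subset\mathcal I_{\ell+1}.
\]
For $m/2\le\ell<m$ the space $\mathcal I_\ell$ is nonzero by \eqref{eq:budget}, so Lemma~\ref{lem:ideal} gives $r_{\ell+1}\le r_\ell$. By \eqref{eq:budget} again, these inequalities cannot all be strict. Fix $\ell$ in this range with $r_{\ell+1}=r_\ell$, and put $s\triangleq\ell-r_\ell\ge m/3$. Equality then holds in Lemma~\ref{lem:ideal}. Thus $W_\ell=W_{P,s}$ for a primitive $P\in\Z[z]$ with positive leading coefficient and $\deg P\le r_\ell$.

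\emph{Step 3: excluding the recurrence.} From \eqref{eq:GS} and \eqref{eq:budget} we get $\log\Mah(P)\le3\Lambda/m$. By \eqref{eq:delta} and Theorem~\ref{th:Dob}, $P$ is $z^j$ times a product of cyclotomic polynomials. Lemma~\ref{lem:cyclo} yields $\detd\Gamma_\ell\ge c_1$. If $r_\ell\ge1$, this gives $\psi(\Gamma_\ell)\ge0$, a contradiction. Hence $r_m\le r_\ell=0$.
\end{IEEEproof}

We may now apply Theorem~\ref{th:RS} to the norm $\|\cdot\|_\delta/c_1$. Put $\beta_0\triangleq100\pi(\log m+2)^2/c_1^2$. Since $\sum x_i^K\le(\sum x_i)^K$ for $x_i\ge0$ and $K\ge1$, condition \eqref{eq:delta} implies
\begin{equation}
 \sum_{a\in\Z^m,\,a\ne0}e^{-\beta\|a\|_\delta^2}\le2^{-\beta/\beta_0}\quad\text{for all }\beta\ge\beta_0 .
 \label{eq:theta}
\end{equation}

\section{Accuracy of clocked control}
\label{sec:accuracy}
\subsection{Existence}
We now prove the main result.

\begin{theorem}[nearly exponential accuracy]
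\label{th:main}
Let the plant be normal and $0<\rho<1$. There are constants $M_0$ and $C$ such that, for all integers $M_0\le M\le\nu$ and all $\xi\in\rho\mathcal R$, some $u\in\mathcal U_{\nu,M}$ satisfies
\begin{align}
 \|x(T)\|&\le h\exp\bigl(-M/\log^5M\bigr),\label{eq:err}\\
 J(u)&\le V(\xi)+CMh/\log\log M.\label{eq:cost}
\end{align}
\end{theorem}
\begin{IEEEproof}
We take $M$ large. All $o(\cdot)$ terms refer to $M\to\infty$ and are uniform in $\nu\ge M$ and $\xi\in\rho\mathcal R$. Put
\[
 \mu\triangleq\frac{M}{\log\log M},\quad p\triangleq\frac\mu\nu,\quad Q\triangleq\exp\frac{2M}{\log^5M}.
\]

\emph{Step 1: a random control.} Since $p=o(1)$, the state $\xi^*\triangleq\xi/(1-p)$ lies in $\frac{1+\rho}2\mathcal R$. Let $u^*$ be the control of Lemma~\ref{lem:soav} for $\xi^*$, taken right-continuous. The clocked control $\bar u$ with values $\bar u_k\triangleq u^*(kh)$ has at most $M_1$ switchings, and it differs from $u^*$ on at most $M_1$ cells.

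Mark each cell independently with probability $p$. On an unmarked cell let $u_k\triangleq\bar u_k$. On a marked cell let $u_k$ be an independent fair sign $\pm1$. Define
\[
 S\triangleq\frac1h\int_0^he^{-At}dt=I+O(h),\quad v_k\triangleq Se^{-Akh}B,
\]
\[
 X\triangleq h^{-1}e^{-AT}x(T)=\frac\xi h+\sum_{k<\nu}u_kv_k .
\]
Since $\E u_k=(1-p)\bar u_k$ and $u^*$ steers $\xi^*$ to the origin,
\[
 \E X=\frac{1-p}h\int_0^Te^{-At}B\,(\bar u-u^*)\,dt ,
\]
and so $\|\E X\|\le C$. The variance of $u_k$ is $p+p(1-p)\bar u_k^2\in[p,2p]$. By \eqref{eq:gram} for the step size $h$, the covariance $\Sigma$ of $X$ satisfies $\theta^\T\Sigma\theta\asymp\mu\|\theta\|^2$.

\emph{Step 2: low frequencies.} Let $\varphi(\theta)\triangleq\E e^{\mathrm i\pi\theta^\T X}$ and $Y_k\triangleq\pi(u_k-\E u_k)\theta^\T v_k$. We have $\E Y_k^2\le Cp\|\theta\|^2$ and $\E|Y_k|^3\le Cp\|\theta\|^3$. For $\|\theta\|\le1$, Taylor's formula gives
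\[
 \bigl|\E e^{\mathrm iY_k}-e^{-\E Y_k^2/2}\bigr|\le Cp\|\theta\|^3 .
\]
We multiply over $k$, using that all factors have modulus at most $1$, and include the factor $e^{\mathrm i\pi\theta^\T\E X}$. For $\|\theta\|\le1$ this gives
\begin{equation}
 \bigl|\varphi(\theta)-e^{-\pi^2\theta^\T\Sigma\theta/2}\bigr|\le C\|\theta\|+C\mu\|\theta\|^3 .
 \label{eq:low}
\end{equation}

\emph{Step 3: high frequencies.} We split the clock into slower clocks. Put
\[
 m\triangleq\Bigl\lfloor\frac{M}{(\log M\,\log\log M)^2}\Bigr\rfloor,\quad b\triangleq\Bigl\lfloor\frac\nu m\Bigr\rfloor,
\]
and let $H\triangleq bh$, $\beta\triangleq pb$ and $\delta\triangleq Q^{-2}$. Then \eqref{eq:H} holds and $\mu/2\le\beta m\le\mu$. Condition \eqref{eq:delta} holds for large $M$, because
\[
 m\Bigl(\frac{\log\log m}{\log m}\Bigr)^3\sim\frac{M\log\log M}{\log^5M},\quad
 \log\frac2\delta\sim\frac{4M}{\log^5M}.
\]
Also $\beta\ge\frac12\log^2M\,\log\log M$, so $\beta/\beta_0\to\infty$. The sum in \eqref{eq:theta} is therefore $o(1)$.

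For $0\le j<b$ let $y_j(\theta)\triangleq(\theta^\T v_{j+bk})_{0\le k<m}$. Since $v_{j+bk}=Se^{-Ajh}F^kB$, this vector lies in $\Y_m$. The matrices $Se^{-Ajh}$ and their inverses are bounded, so \eqref{eq:gram} gives
\begin{equation}
 \beta\|y_j(\theta)\|^2\asymp\mu\|\theta\|^2 .
 \label{eq:yj}
\end{equation}
For real $t$ we have
\[
 |\E e^{\mathrm i\pi tu_k}|\le1-p+p|\cos\pi t|\le e^{-p\dist(t,\Z)^2}.
\]
By independence and the convexity of the exponential,
\begin{equation}
\begin{split}
 |\varphi(\theta)|&\le\exp\Bigl(-\frac1b\sum_{j<b}\beta\dist(y_j(\theta),\Z^m)^2\Bigr)\\
 &\le\frac1b\sum_{j<b}\ \sum_{a\in\Z^m}e^{-\beta\|a-y_j(\theta)\|^2}.
\end{split}
\label{eq:high}
\end{equation}
By \eqref{eq:yj}, the terms with $a=0$ contribute at most $e^{-c\mu\|\theta\|^2}$. Let $\Psi(\theta)$ be the contribution of all the other terms.

Put $\omega(\theta)\triangleq e^{-\|\theta\|^2/Q^2}$. Since $\mu=o(Q)$, \eqref{eq:yj} shows that $\omega(\theta)\le e^{-\beta\delta^2\|y_j(\theta)\|^2}$. Completing the square, we find $\theta_{a,j}\in\R^n$ with
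\[
 \|a-y_j(\theta)\|^2+\delta^2\|y_j(\theta)\|^2\ge\|a\|_\delta^2+\|y_j(\theta-\theta_{a,j})\|^2 .
\]
It follows that
\begin{equation}
 \int_{\R^n}e^{-\beta\|a-y_j(\theta)\|^2}\omega(\theta)\,d\theta\le C\mu^{-n/2}e^{-\beta\|a\|_\delta^2}.
 \label{eq:term}
\end{equation}
Summing over $a\ne0$ and averaging over $j$, we obtain
\begin{equation}
 |\varphi(\theta)|\le e^{-c\mu\|\theta\|^2}+\Psi(\theta),\quad\int\Psi\omega\,d\theta=o(\mu^{-n/2}).
 \label{eq:tail}
\end{equation}

\emph{Step 4: hitting a small ball.} By the Fourier transform of the Gaussian,
\[
 \int\varphi\,\omega\,d\theta=\pi^{n/2}Q^n\,\E\exp\bigl(-\pi^2Q^2\|X\|^2/4\bigr).
\]
Substitute $\theta=\zeta/\sqrt\mu$ and fix $R\ge1$. Using \eqref{eq:low} for $\|\zeta\|\le R$ and \eqref{eq:tail} for $\|\zeta\|>R$, we see that $\mu^{n/2}\int\varphi\,\omega\,d\theta$ is at least
\[
 \int_{\|\zeta\|\le R}e^{-C\|\zeta\|^2}d\zeta-\int_{\|\zeta\|>R}e^{-c\|\zeta\|^2}d\zeta-o(1),
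\]
where $c$ and $C$ do not depend on $R$. Choose $R$ so that the difference of the two integrals is positive. Then, for large $M$,
\[
 \E\exp\bigl(-Q^2\|X\|^2\bigr)\ge c\,\mu^{-n/2}Q^{-n}.
\]

Outcomes with $\|X\|>Q^{-3/4}$ contribute at most $e^{-\sqrt Q}$ to this expectation. By Chernoff's bound, outcomes with more than $3\mu$ marked cells contribute at most $e^{-\mu}$. Both contributions are $o(\mu^{-n/2}Q^{-n})$, since $\log\mu=o(\log Q)$ and $\log Q=o(\mu)$. Therefore
\begin{equation}
 \Pr\bigl(\|X\|\le Q^{-3/4},\ \text{at most $3\mu$ marks}\bigr)\ge Q^{-n-1}.
 \label{eq:prob}
\end{equation}

Take an outcome in this event. Then $\|x(T)\|\le h\|e^{AT}\|Q^{-3/4}\le hQ^{-1/2}$, which is \eqref{eq:err}. The number of switchings is at most $M_1+6\mu\le M$. Finally,
\[
 J(u)\le V(\xi^*)+2h(M_1+3\mu),\quad V(\xi^*)\le V(\xi)+Cp,
\]
and $p=\mu h/T$. This gives \eqref{eq:cost}.
\end{IEEEproof}

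Theorems~\ref{th:lower} and~\ref{th:main} together give the following answer to the clocked steering problem.

\begin{corollary}[dichotomy]
Let $(A,B)$ be controllable. If $A$ is nonsingular and $M_0\le M\le\nu$, then
\[
 \frac{M}{\log^5M}\le\log\frac{h}{\varepsilon(\nu,M)}\le CM\log\frac{2\nu}M .
\]
Moreover, $\varepsilon(\nu,\nu)=\exp(-\nu^{1+o(1)})$ as $\nu\to\infty$ if and only if $A$ is nonsingular.
\end{corollary}

\begin{remark}
We do not know whether the logarithms can be removed. Doing so uniformly in the plant would prove a case of Lehmer's conjecture. To see this, suppose that $\varepsilon(\nu,\nu)\le Ce^{-\gamma\nu}$, with $\gamma>0$, holds uniformly for $\dot x=-\lambda x+u$, where $\lambda\in[1/2,1]$, $T=1$ and $\U=\{\pm1\}$. Let $\alpha\in(1,1+d^{-2}]$ be an algebraic integer with minimal polynomial $P$ of degree $d$. Take $\nu=\lfloor1/\log\alpha\rfloor\ge d^2$ and $\lambda=\nu\log\alpha$, so that $e^{-Ah}=\alpha$. A nonzero algebraic integer has norm at least $1$ in modulus, so distinct sums $\sum_{k<\nu}\pm\alpha^k$ differ by at least $(2\nu)^{-d}\Mah(P)^{-\nu}$. Hence $\varepsilon(\nu,\nu)\ge c(2\nu)^{-d-1}\Mah(P)^{-\nu}$. This would force $\log\Mah(P)\ge\gamma/2$ for all such $\alpha$ of large degree.
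\end{remark}

\subsection{Several inputs}
Let $B=[B_1\ \cdots\ B_{n_u}]$, and let each input take values in $\U$. Define $\mathcal R$ and $V$ with every input bounded by $1$. Let $J$ be the sum of the costs of the inputs, and let $M$ bound their total number of switchings.

\begin{theorem}[several inputs]
If $A$ is nonsingular and $(A,B)$ is controllable, the conclusion of Theorem~\ref{th:main} holds in this setting.
\end{theorem}
\begin{IEEEproof}
An input with $B_i=0$ can be held at $U_1$ and ignored. Each remaining pair $(A,B_i)$, restricted to the span of $B_i,AB_i,\dots$, is a normal single-input plant. An optimal control for $\xi^*$ exists by weak$^*$ compactness, and each of its components is optimal for its own contribution to the endpoint. By Lemma~\ref{lem:soav}, the components can be taken $\U$-valued with boundedly many switchings.

Randomize the inputs independently as in Step~1 above. In \eqref{eq:high}, the vectors $a$ and $y_j(\theta)$ become $n_u$-tuples of vectors in $\R^m$. The covariance estimate and \eqref{eq:yj} follow from the controllability of $(A,B)$. A minimum of a sum is at least the sum of the minima. Hence \eqref{eq:term} holds with $\|a\|_\delta^2$ replaced by the sum of the squared norms \eqref{eq:norm} of the components of $a$, each taken for its own single-input plant. By \eqref{eq:theta}, the resulting Gaussian sum over nonzero tuples is at most $(1+o(1))^{n_u}-1=o(1)$. This gives \eqref{eq:tail}, and Step~4 applies with $3n_u\mu$ marks in place of $3\mu$.
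\end{IEEEproof}

\subsection{Computation}
The proof suggests a procedure: solve one SOAV problem, draw random controls as in Step~1, and stop when the event in \eqref{eq:prob} occurs. The expected number of draws is at most $Q^{n+1}$. For any fixed $r>1$, accuracy $h^r$ is thus reached with $M=O(\log\nu\,(\log\log\nu)^5)$ switchings and an expected number of draws polynomial in $\nu$. For $M$ comparable to $\nu$, Theorem~\ref{th:main} is an existence result, and we have no efficient algorithm.

\section{An extension to MPC}
\label{sec:mpc}
High terminal accuracy allows the actuator and the network to stay idle for a long time, even when the plant is unstable. We return to one input and assume $U_1=0$, an exact model, exact measurements and no disturbance.

Let the sampling instants $0=t_0<t_1<\cdots$ be multiples of $h$ with
\[
 T\le t_{k+1}-t_k\le T+\tau .
\]
At time $t_k$ the controller measures $\xi=x(t_k)$ and applies the control of Theorem~\ref{th:main} for the time $T$. It then applies $u=0$ until $t_{k+1}$. Let $\alpha_+$ be the sum of the positive real parts of the eigenvalues of $A$.

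\begin{theorem}[practical stability]
Let the plant be normal, $U_1=0$, and $M\le\nu$ with $M$ sufficiently large.
\begin{enumerate}
\item[(i)] If $\tau\le M/(\|A\|\log^5M)$ and $x(0)\in\rho\mathcal R$, then the closed loop is well defined, and $\|x(t)\|\le CMh/\log\log M$ for all $t\ge T$.
\item[(ii)] Let $t_k=k(T+\tau)$ with $(T+\tau)\alpha_+>\log|\mathcal U_{\nu,M}|$. Then, for almost every $x(0)$, no choice of controls from $\mathcal U_{\nu,M}$ on the intervals $[t_k,t_k+T)$, with $u=0$ elsewhere, keeps the state bounded.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) If $x(t_k)\in\rho\mathcal R$, then \eqref{eq:err} and $\|e^{At}\|\le e^{\|A\|t}$ give $\|x(t)\|\le h$ on $[t_k+T,t_{k+1}]$. Since $h\le T/M$ is small, $x(t_{k+1})\in\rho\mathcal R$, and the loop is well defined by induction.

Now let $u$ be the control applied on $[t_k,t_k+T)$ for some $k\ge1$. Since $U_1=0$, we have $L(v)-L(0)\ge2w_1|v|$ and $V(0)=TL(0)$. By \eqref{eq:cost}, the Lipschitz property of $V$ and $\|x(t_k)\|\le h$,
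\[
 2w_1\|u\|_1\le J(u)-V(0)\le CMh/\log\log M .
\]
The bound on the state follows from the variation of constants formula.

(ii) We use the volume argument of data-rate theory \cite{TM}. The unstable component of $x(t_k)$ is obtained from that of $x(0)$ by a linear map of determinant $e^{\alpha_+t_k}$, followed by one of at most $|\mathcal U_{\nu,M}|^k$ translations. The initial unstable components for which $\|x(t_k)\|\le R$ is possible therefore have measure at most $C_R|\mathcal U_{\nu,M}|^ke^{-\alpha_+t_k}$, which tends to $0$. Take the union over integers $R$.
\end{IEEEproof}

For $\alpha_+>0$ and $M=\nu$, the longest admissible idle time thus lies between $c\nu/\log^5\nu$ and $C\nu$. A terminal error of order $h$ would guarantee only an idle time of order $\log\nu$.

\section{Example}
\label{sec:example}
Let $T=2\pi$ and $\U=\{\pm1\}$, and consider a fixed number of oscillators
\[
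 \dot x_j=\mathrm ijx_j+u,\quad x_j\in\mathbb C,\quad j=1,\dots,K.
\]
As a real plant of order $2K$, this system is normal. For every $\nu$, all eigenvalues of $e^{-Ah}$ are roots of unity, so the clock is always in exact resonance with the plant.

Let $f$ be any measurable real signal with $\|f\|_\infty\le\rho$. For $M_0\le M\le\nu$, Theorem~\ref{th:main} gives a clocked two-level waveform $u$ with at most $M$ switchings and
\[
 \Bigl|\int_0^{2\pi}e^{-\mathrm ijt}\bigl(u(t)-f(t)\bigr)dt\Bigr|\le h\exp\bigl(-M/\log^5M\bigr)
\]
for $1\le j\le K$. With $f=\rho\sin t$, this is selective harmonic elimination on a digital clock. The mean value of $f$ cannot in general be matched in the same way, since the mean of $u$ is a multiple of $1/\nu$. Prescribing it adds an integrator to the plant, which is the case of Theorem~\ref{th:lower}(ii).

\section{Conclusion}
\label{sec:conclusion}
For a controllable linear plant and initial states in a compact subset of the interior of the reachable set, the nonsingularity of $A$ decides what a clocked finite alphabet can do. When it holds, the logarithm of the attainable accuracy grows in proportion to the number of switchings, up to logarithmic factors, and the SOAV cost remains asymptotically optimal. When it fails, the worst-case error over a neighborhood of the origin is polynomial at best. The results are asymptotic, and our constant $M_0$ is far from practical. Removing the logarithms and finding efficient algorithms for large $M$ remain open.

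\appendices
\section{Proof of Lemma \ref{lem:soav}}
\label{app:soav}
For $\eta\ne0$ put $\sigma(t)\triangleq\eta^\T e^{-At}B$. By normality, $\dot\sigma(t)=-\eta^\T Ae^{-At}B$ is not identically zero. Its number of zeros in $[0,T]$ is then at most a constant $Z$ depending only on $A$ and $T$ \cite{Haj}. By Rolle's theorem, $\sigma$ takes each value at most $Z+1$ times.

Let $u^*$ be optimal for $\xi$. The point $(-\xi,V(\xi))$ lies on the boundary of the convex set
\[
 \Bigl\{\Bigl(\int_0^Te^{-At}Bu\,dt,\ J(u)+s\Bigr):\|u\|_\infty\le1,\ s\ge0\Bigr\}.
\]
A supporting hyperplane gives $(\eta,\eta_0)\ne0$ with $\eta_0\ge0$ such that, for almost every $t$, the value $u^*(t)$ minimizes $\eta_0L(v)+\sigma(t)v$ over $|v|\le1$.

Suppose that $\eta\ne0$. The function $L$ is convex, and it is affine between consecutive points of $\U$. Outside at most $2N-1$ values of $\sigma(t)$, the minimizer is therefore unique, belongs to $\U$, and is locally constant in $t$. So $u^*$ is $\U$-valued with at most $M_1\triangleq(2N-1)(Z+1)$ switchings.

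Suppose that $\eta=0$. Then $u^*(t)$ minimizes $L$, that is, $\|u^*\|_\infty\le U_1$. If $U_1=0$, we are done. Otherwise, every control with $\|u\|_\infty\le U_1$ that steers $\xi$ to the origin is optimal. By weak$^*$ compactness, choose one that maximizes $\int_0^Tu\,dt$. It gives a boundary point of the convex set of all pairs $(\int_0^Te^{-At}Bu\,dt,\int_0^Tu\,dt)$ with $\|u\|_\infty\le U_1$. Hence it equals $U_1\operatorname{sgn}(\tilde\eta_0+\tilde\eta^\T e^{-At}B)$ for some $(\tilde\eta,\tilde\eta_0)\ne0$, and it has at most $Z+1$ switchings.

\section{Proof of Lemma \ref{lem:ideal}}
\label{app:ideal}
If $f\in\mathcal I$ has maximal degree, then $zf\notin\mathcal I$. This proves the inequality. For the equality case we use induction on $s$, the case $s=1$ being trivial. The space $\mathcal I'\triangleq\{f\in\mathcal I:zf\in\mathcal I\}$ has dimension $\dim(\mathcal I\cap z\mathcal I)=s-1$. By the inequality, $\mathcal I'+z\mathcal I'\subset\mathcal I$ has dimension at least $s$, so it equals $\mathcal I$. By induction $\mathcal I'$ has a basis $P,\dots,z^{s-2}P$, and the claim follows.

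\section{Proof of Lemma \ref{lem:cyclo}}
\label{app:cyclo}
Write $W\triangleq W_{P,s}$ and $P=z^j(z-1)^d\prod_i\Phi_{q_i}$, where $\Phi_q$ is the $q$-th cyclotomic polynomial and all $q_i\ge2$. For large $m$ we have $s\ge9m/20$. By \eqref{eq:GS} and \eqref{eq:FH},
\begin{equation}
 \det(W\cap\Z^\ell)\ge\exp\frac{sd^2}{4m}\ge\exp\frac{d^2}{12}.
 \label{eq:big}
\end{equation}

We next bound the angle between $W$ and $\Y_\ell$, using a filter that annihilates $W$. Since $A$ is nonsingular, there is a constant $\kappa\in(0,1/8]$ such that
\begin{equation}
 \|(e^{-At}-I)^{-1}\|\le C/t\quad\text{for }0<t\le\kappa T .
 \label{eq:inv}
\end{equation}
Put $q_0\triangleq\lfloor\kappa m/(d+1)\rfloor$. As $d\le m/\log^2m$, we have $q_0\ge1$, and \eqref{eq:H} gives $\kappa T/(4(d+1))\le q_0H\le\kappa T$. Define
\[
 g_1\triangleq z^j\prod_i\frac{1+z+\dots+z^{q_i-1}}{q_i},\quad
 g\triangleq\Bigl(\frac{z^{q_0}-1}2\Bigr)^dg_1 .
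\]
Then $P$ divides $g$ in $\R[z]$, and the absolute values of the coefficients of $g$ sum to at most $1$.

The standard lower bound for Euler's function gives $q\le C\deg\Phi_q\cdot\log(2\deg\Phi_q)$. Hence
\[
 \deg g_1\le C\deg P\cdot\log m\le Cm/\log m ,
\]
and $\deg g\le m/5$ for large $m$. The matrix $g_1(F)$ is a convex combination of matrices $e^{-At}$ with $0\le t\le C/\log m$, so $\|g_1(F)^{-1}\|\le2$ for large $m$. With \eqref{eq:inv} this gives
\begin{equation}
 \|g(F)^{-1}\|\le2\bigl(C(d+1)\bigr)^d .
 \label{eq:ginv}
\end{equation}

For $0\le k<m/4$, the polynomial $z^kg$ is a multiple of $P$ of degree less than $s$, so it is orthogonal to $W$. Let $a\in W$ and $y=(\theta^\T F^kB)_{k<\ell}\in\Y_\ell$. Young's convolution inequality and \eqref{eq:gram} yield
\begin{align*}
 \|y-a\|^2&\ge\sum_{k<m/4}\langle z^kg,y-a\rangle^2\\
 &=\sum_{k<m/4}\bigl(\theta^\T g(F)F^kB\bigr)^2\ge cm\|g(F)^\T\theta\|^2 .
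\end{align*}
By \eqref{eq:ginv} and \eqref{eq:gram}, it follows that $\dist(y,W)\ge\vartheta\|y\|$, where $\vartheta\triangleq(C(d+1))^{-d-1}\le1$. Thus the angle between any two nonzero vectors of $\Y_\ell$ and $W$ has sine at least $\vartheta$. Consequently $\|a-\Pi a\|\ge\vartheta\|a\|$ for all $a\in W$.

The restriction of $I-\Pi$ to $W$ therefore has all its singular values in $[\vartheta,1]$. At most $n$ of them differ from $1$, since it is the identity on $W\cap\Y_\ell^\perp$. As $\|a\|_\delta\ge\|a-\Pi a\|$, we conclude from \eqref{eq:big} that
\[
 \detd(W\cap\Z^\ell)\ge\bigl(C(d+1)\bigr)^{-n(d+1)}\exp\frac{d^2}{12}.
\]
The right-hand side tends to infinity with $d$, so it has a positive minimum over the integers $d\ge0$. Let $c_1$ be the smaller of this minimum and $1/e$.

\end{document}
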